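# Unbiased Rank Reduction with Exact Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *unbiased rank-$r$ reduction* of a positive semidefinite matrix $P$ of trace one is a random positive semidefinite matrix $Q$ of trace one, with mean $P$ and rank at most $r$. By a theorem of Barvinok and Pataki, $Q$ can reproduce on the order of $r^2$ prescribed linear statistics of $P$ exactly. We show that the degrees of freedom left over act like independent samples. If $M$ are left, then $Q$ can be drawn so that every linear statistic obeys, up to universal constants, the variance and Bernstein bounds of an average of $M$ independent measurements. The variance order $1/M$ is optimal in the worst case, for every rank and every number of constraints up to the Barvinok–Pataki limit. In particular, rank $r$ allows $r^2/4$ exact constraints together with the accuracy of order $r^2$ samples. Variants with $O(r^2)$ constraints match the covariance of a Gaussian sketch within a constant factor or, at rank at most $2r$, match the best unconstrained rank-$r$ reduction for all convex unitarily invariant divergences. Finally, for $\varepsilon$ below a universal constant, the worst-case rank needed to reproduce $N$ statistics of operator norm at most one to within $\varepsilon$ has order $\min\{\sqrt N,\ \varepsilon^{-1}\sqrt{\log(2+\varepsilon^2N)}\}$.

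## I. Introduction

Let $P$ be an $n\times n$ positive semidefinite matrix of trace one that is too large to store or send. We would like to replace it with a random matrix $Q$ of rank at most $r$ whose mean is $P$. Some statistics $\operatorname{tr}(PA_1),\dots,\operatorname{tr}(PA_k)$ are known in advance to matter, and they must come out exactly right on every draw. Other statistics $\operatorname{tr}(PT)$ will be requested only after $Q$ has been drawn. How accurate can those be?

Parts of this question have been studied in four settings.

1. In *unbiased sparsification*, a vector is replaced with a random vector that has the same mean and at most $m$ nonzero entries. Barnes et al. [1] showed that, among nonnegative sparsifications of a positive vector, one procedure minimizes every convex permutation-invariant divergence. For squared error the procedure goes back to Fearnhead and Clifford [2]. The low-rank version is used to compress gradients [3], and its optimum in Frobenius norm is known [4], [5]. These results do not allow general constraints, and [1] asks what happens for divergences without symmetry, such as the Mahalanobis distance.

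2. In *balanced sampling* [6], a sparse probability vector must reproduce $k$ given averages. The closest earlier result to ours is due to Wang and Li [7]. With $m$ nonzero entries, they keep the variance of every other average below $1/(m-k)$ times that of a single sample, and they determine the sharp coefficient.

3. In *semidefinite programming*, a feasible system of $k$ equations has a solution of rank $O(\sqrt k)$ [8], [9]. This theorem does not control any other statistic. Gaussian rounding [10] approximates all statistics, but in general it satisfies none of the equations exactly.

4. In *trace estimation*, the Hutch++ method [11] treats the top eigenspace exactly and sketches the rest. The same idea gives variance of order $1/r^2$ in our problem when there are no constraints.

We determine the optimal worst-case variance, up to a universal constant, for every $r$ and $k$ in the Barvinok–Pataki range. In the accounting of [7], rank $r$ is worth on the order of $r^2$ nonzero entries. This holds for exactness and for accuracy at once.

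Sparsifying the eigenvalues of $P$ cannot achieve this, since it leaves only $r$ free weights. The eigenvectors have to move as well. We move them in rounds, as in the partial coloring method of discrepancy theory [12]. Each round projects a Gaussian vector onto a convex body, an idea due to Rothvoss [13]. We take the projection in an inner product weighted by the current matrix. In that inner product the operator-norm ball has radius at most one, and this is what turns degrees of freedom into samples.

### A. Exact Rank Reduction

All matrices are real symmetric, or all are complex Hermitian. We say "Hermitian" in both cases. The space $\mathcal H_t$ of Hermitian $t\times t$ matrices has real dimension

$$d(t)=t(t+1)/2\ \ \text{(real case)},\qquad d(t)=t^2\ \ \text{(complex case)}.$$

A *state* is a positive semidefinite matrix of trace one. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive universal constants.

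Fix a state $P$ and matrices $A_1,\dots,A_k\in\mathcal H_n$. A state $Q$ is *exact* if $\operatorname{tr}(QA_l)=\operatorname{tr}(PA_l)$ for all $l$. The Barvinok–Pataki theorem [8], [9] says that every extreme point of the set of exact states satisfies $d(\operatorname{rank}Q)\le k+1$.

**Definition I.1.** The *slack* of rank $r\ge1$ with $k$ constraints is

$$M=d(r+1)-k-1.$$

If $M\ge1$, then $P$ is a mixture of exact states of rank at most $r$. If $M\le0$, the constraints can determine a state of rank $r+1$ completely, so a reduction need not exist. Note that $k\le r^2/4$ implies $M\ge r^2/4$.

### B. Unbiased Rank Reduction

**Definition I.2.** An *unbiased rank-$r$ reduction* of $P$ is a random state $Q$ with $\mathbf E[Q]=P$ and $\operatorname{rank}Q\le r$. It is *exact* if every value it takes is exact.

We measure accuracy against

$$\operatorname{Var}_P(T)=\operatorname{tr}(PT^2)-\operatorname{tr}(PT)^2 .$$

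This is the variance of one measurement of the observable $T$ in the quantum state $P$. For diagonal matrices it is the variance of one sample from a probability vector.

> **Algorithm.** *Unbiased Rank Reduction (URR).*
>
> Assume $M\ge2$ and start from $Q=P$. While $t=\operatorname{rank}Q$ exceeds $r$, draw a Hermitian matrix $X$ on the range of $Q$ from the law constructed in Lemma 2, and replace $Q$ with
> $$Q^{1/2}(I+X)Q^{1/2}.$$
> The matrix $X$ has mean zero and norm at most one. It preserves the trace and the constraints, and it has enough eigenvalues equal to $-1$ to shrink $d(t)-k-1$ by a constant factor. Return the final $Q$.

Our main result, in Section II, shows that URR has the accuracy of $M$ independent measurements and that this order cannot be improved. Section III adapts it to unitarily invariant divergences and to quadratic divergences. Section IV treats constraints that need to hold only approximately. All proofs are in the Appendix.

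## II. Linear Statistics

We first show that a projected Gaussian vector tends to land on a small face. We then use this to build one unbiased round, and finally add up the rounds.

### A. Faces of a Convex Body

For a point $x$ in a convex set $K$, let $\phi_K(x)$ be the dimension of the linear space

$$\{h:\ x\pm\eta h\in K\text{ for some }\eta>0\}.$$

**Lemma 1.** *Let $K=-K$ be a nonempty compact convex subset of the unit ball in a Euclidean space of dimension $D\ge1$. Let $G$ be standard Gaussian, and let $X$ be the point of $K$ nearest to $8G/\sqrt D$. Then $X$ and $-X$ have the same law, and*

$$\mathbf E[\phi_K(X)]\le D/8,\qquad \mathbf E\,e^{\langle u,X\rangle}\le e^{32|u|^2/D}\quad\text{for all }u.$$

*Proof.* See Appendix A. The link between face dimension and the derivative of a projection is familiar from shape-restricted regression [14]. ∎

### B. One Round

**Lemma 2.** *There is a universal constant $\kappa$ with the following property. Let $Q$ be a state of rank $t$, and suppose $D=d(t)-k-1\ge2$. Then there is a finitely supported random state $Q'$ such that*

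- *$\mathbf E[Q']=Q$ and $Q'\preceq2Q$;*
- *$\operatorname{tr}(Q'A_l)=\operatorname{tr}(QA_l)$ for all $l$;*
- *$d(\operatorname{rank}Q')\le d(t)-D/8$; and*
- *for every Hermitian $T$,*

$$\log\mathbf E\,e^{\operatorname{tr}((Q'-Q)T)}\le\frac{\kappa}{D}\,\min\bigl\{\operatorname{tr}(QT^2),\ t\operatorname{tr}(QTQT)\bigr\}.\tag{1}$$

*Proof.* See Appendix B. ∎

Since $d(t)-d(t')\le2t(t-t')$ for $t'\le t$, the third property gives

$$\operatorname{rank}Q'\le\tfrac{63}{64}\,t\qquad\text{whenever }D\ge t^2/4.\tag{2}$$

### C. The Optimal Order of Accuracy

**Theorem 1.** *Suppose $M\ge1$. For every state $P$ and all $A_1,\dots,A_k$, there is an exact unbiased rank-$r$ reduction $Q$ such that, for every nonzero Hermitian $T$, the error $\Delta_T=\operatorname{tr}((Q-P)T)$ satisfies the following.*

*(a) Its variance obeys*
$$\mathbf E[\Delta_T^2]\le \frac CM\operatorname{Var}_P(T).$$

*(b) For all $u>0$,*
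$$\Pr(|\Delta_T|\ge u)\le2\exp\Bigl(-\frac{cMu^2}{\operatorname{Var}_P(T)+u\|T\|}\Bigr).$$

*(c) If $T\succeq0$ and $0<\varepsilon\le1$, then*
$$\Pr\bigl(|\Delta_T|>\varepsilon\operatorname{tr}(PT)\bigr)\le2\exp(-c\varepsilon^2M/r).$$

*Conversely, for every $r$ and $k$ with $M\ge1$ there is an instance $(P,A_1,\dots,A_k)$ on which every exact random state of rank at most $r$, biased or not, has*

$$\mathbf E[\Delta_T^2]\ge\frac cM\operatorname{Var}_P(T)>0\quad\text{for some }T.$$

*Proof.* See Appendices C and D. ∎

The law of $Q$ does not depend on $T$, and the bounds do not depend on $n$. When $k\le r^2/4$, the bound in (c) is the Johnson–Lindenstrauss tail $2e^{-c\varepsilon^2r}$. That guarantee therefore survives $r^2/4$ arbitrary exact constraints.

## III. Divergences

### A. Unitarily Invariant Divergences

Following the pattern of [1], call a divergence *convex and unitarily invariant* if, for each fixed $P$,

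$$\operatorname{Div}(Q,P)=F(\lambda(Q))+\operatorname{tr}(BQ).$$

Here $\lambda(Q)$ is the vector of eigenvalues, $B$ is Hermitian, and $F$ is convex and permutation-invariant, with the value $+\infty$ allowed. Squared Frobenius distance is an example. So is quantum relative entropy when $P$ is invertible.

Let $P$ have rank greater than $r$ and eigenvalues $p_1\ge p_2\ge\cdots$. Let $\ell>0$ be the solution of $\sum_i\min(p_i,\ell)=r\ell$, so that $\ell\le1/r$. Let $h<r$ be the number of *heavy* eigenvalues, meaning those that exceed $\ell$, and put

$$q=(p_1,\dots,p_h,\underbrace{\ell,\dots,\ell}_{r-h},0,\dots,0).$$

The algorithm of [1], applied to the eigenvalues of $P$, produces an unbiased reduction whose spectrum is always $q$.

**Lemma 3.** *If $Q$ is a random Hermitian matrix with mean $P$ and rank at most $r$, then $\mathbf E[F(\lambda(Q))]\ge F(q)$ for every convex permutation-invariant $F$.*

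*Proof.* See Appendix E. Related majorization arguments appear in [15]. ∎

The lemma does not assume $Q\succeq0$. Its diagonal case therefore confirms the conjecture in [1] that the nonnegativity assumption can be dropped.

**Theorem 2.** *Let $\operatorname{rank}P>r$, $2\le s\le r$, and $k\le s^2/16$. There is an exact unbiased rank-$(r+s)$ reduction $Q$ whose spectrum is always majorized by $q$, and which satisfies*

$$\log\mathbf E\,e^{\Delta_T}\le C\ell^2\|T\|^2\log(2r/s)\quad\text{for every Hermitian }T.$$

*In particular, for every convex unitarily invariant divergence, $\mathbf E[\operatorname{Div}(Q,P)]$ is at most the optimum over all unbiased rank-$r$ reductions without constraints.*

*Proof.* See Appendix F. ∎

It is known that $k$ constraints cost $O(\sqrt k)$ extra rank when eigenvalues are capped [9], [16]. The new part of Theorem 2 is the concentration of all other statistics.

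### B. Quadratic Divergences

The *Gaussian sketch* of $P$ is $\frac1r\sum_{i=1}^rz_iz_i^*$, where the $z_i$ are independent centered Gaussian vectors with covariance $P$. It estimates $\operatorname{tr}(PT)$ with variance $\frac1r\operatorname{tr}(PTPT)$ in the complex case and twice that in the real case. This can be much smaller than the bound in Theorem 1(a) when the spectrum of $P$ is spread out.

**Theorem 3.** *Let $r\ge2$ and $k\le r^2/4$. There is an exact unbiased rank-$r$ reduction such that*

$$\mathbf E[\Delta_T^2]\le\frac Cr\operatorname{tr}(PTPT)\quad\text{for every Hermitian }T.$$

*Proof.* See Appendix G. ∎

Every squared Mahalanobis distance on $\mathcal H_n$ is a sum of terms $\Delta_T^2$. So this one exact reduction is within a constant factor of the Gaussian sketch for all such distances.

## IV. Approximate Constraints

Let $R(N,\varepsilon)$ be the least $r$ with the following property. In every dimension, for every state $P$ and all Hermitian $T_1,\dots,T_N$ of norm at most one, some state $Q$ of rank at most $r$ has $|\Delta_{T_l}|\le\varepsilon$ for all $l$.

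**Theorem 4.** *There is a universal $\varepsilon_0>0$ such that, for all $N\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$R(N,\varepsilon)=\Theta\Bigl(\min\Bigl\{\sqrt N,\ \frac{\sqrt{\log(2+\varepsilon^2N)}}{\varepsilon}\Bigr\}\Bigr).$$

*The upper bound is attained by an unbiased reduction that meets all $N$ tolerances on every draw.*

*Proof.* See Appendix H. ∎

For probability vectors, the corresponding bound on the number of nonzero entries is $O(\min\{N,\varepsilon^{-2}\log(2+\varepsilon^2N)\})$ [17]. The rank in Theorem 4 is its square root. Gaussian rounding gives rank $O(\varepsilon^{-2}\log 2N)$, and the idea of [11] improves this to $O(\varepsilon^{-1}\sqrt{\log 2N})$. Theorem 4 supplies the correct logarithm and the matching lower bound. For multiplicative errors in pairwise distances, the analogous refinement of the Johnson–Lindenstrauss lemma is due to Jain [18].

## V. Generalizations and Open Questions

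The upper bounds extend to rectangular matrices such as gradients. Write such a matrix as $\nu\,UPV^*$, where $\nu$ is its nuclear norm, $P$ is a diagonal state, and $U$ and $V$ have orthonormal columns. Then output $\nu\,UQV^*$. Every real linear functional of the output is a linear statistic of $Q$. So $k$ such functionals can be kept exact, while the real inner product with any matrix $B$ has variance at most $C\nu^2\|B\|^2/M$.

Several questions remain. We have not optimized the constants, and the sharp constant in Theorem 1(a) is unknown. The law in Lemma 2 comes from a separation argument, and we have not shown that it can be sampled in polynomial time. Theorems 1–3 use three different laws, and one law might satisfy all of them.

Finally, Theorem 3 compares with the Gaussian sketch only for quadratic divergences. When $k\le r^2$, is there an exact unbiased reduction of rank $O(r)$ that is at least as good as the rank-$r$ Gaussian sketch for every convex divergence?

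## References

[1] L. Barnes, S. Cameron, T. Chow, E. Cohen, K. Frankston, B. Howard, F. Kochman, D. Scheinerman, and J. VanderKam, "Efficient unbiased sparsification," arXiv:2402.14925, 2024.

[2] P. Fearnhead and P. Clifford, "On-line inference for hidden Markov models via particle filters," *J. R. Stat. Soc. B*, vol. 65, 2003.

[3] H. Wang, S. Sievert, S. Liu, Z. Charles, D. Papailiopoulos, and S. Wright, "ATOMO: Communication-efficient learning via atomic sparsification," *NeurIPS*, 2018.

[4] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger, "Optimal Kronecker-sum approximation of real time recurrent learning," *ICML*, 2019.

[5] L. P. Barnes, S. Cameron, and B. Howard, "On unbiased low-rank approximation with minimum distortion," arXiv:2505.09647, 2025.

[6] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: The cube method," *Biometrika*, vol. 91, 2004.

[7] Z. Wang and M. Li, "Protected unbiased sparsification: A sharp Loewner curve," arXiv:2611.15247, 2026.

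[8] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[9] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[10] A. M.-C. So, Y. Ye, and J. Zhang, "A unified theorem on SDP rank reduction," *Math. Oper. Res.*, vol. 33, 2008.

[11] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *SOSA*, 2021.

[12] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[13] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, 2017.

[14] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

[15] J. Kim, M. Tawarmalani, and J.-P. P. Richard, "Convexification of permutation-invariant sets and an application to sparse principal component analysis," *Math. Oper. Res.*, vol. 47, 2022.

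[16] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala, "Multi-criteria dimensionality reduction with applications to fairness," *NeurIPS*, 2019.

[17] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," arXiv:2207.03614, 2022.

[18] V. Jain, "The sharp dimension bound in the Johnson–Lindenstrauss lemma," preprint, 2026.

[19] R. Vershynin, *High-Dimensional Probability*, 1st ed., Cambridge Univ. Press, 2018.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

## Appendix: Proofs

### A. Proof of Lemma 1

The nearest-point map $\pi$ onto $K$ is odd, monotone and $1$-Lipschitz. Hence $X$ is symmetric, and $\langle u,X\rangle$ is a centered function of $G$ with Lipschitz constant $8|u|/\sqrt D$. A centered $L$-Lipschitz function $f$ satisfies $\mathbf Ee^{f(G)}\le e^{L^2/2}$ by Gaussian concentration. This gives the exponential bound.

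The map $\pi$ is differentiable almost everywhere. Let $J(y)$ be its derivative at such a point $y$, and put $x=\pi(y)$. The point $x\in K$ is characterized by

$$\langle y-x,z-x\rangle\le0\quad\text{for all }z\in K.$$

If $x\pm\eta h\in K$, this forces $\langle y-x,h\rangle=0$. The same characterization then shows that $\pi(y+sh)=x+sh$ for $|s|\le\eta$, so $J(y)h=h$. Monotonicity gives $\langle J(y)v,v\rangle\ge0$ for every $v$. Therefore $\operatorname{tr}J(y)\ge\phi_K(x)$.

Gaussian integration by parts and $|X|\le1$ now yield

$$\mathbf E[\phi_K(X)]\le\mathbf E\operatorname{tr}J(8G/\sqrt D)=\frac{\sqrt D}{8}\,\mathbf E\langle G,X\rangle\le\frac D8.\qquad∎$$

### B. Proof of Lemma 2

*The inner product.* Work on the range of $Q$, in a basis where $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_t)$. Put $W=\frac12(Q+I/t)$, with diagonal entries $w_i$. Give $\mathcal H_t$ the inner product

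$$\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(WXY)=\sum_{i,j}\frac{w_i+w_j}2\operatorname{Re}(X_{ij}\overline{Y_{ij}}),$$

with norm $|\cdot|$. Since $W$ is a state, $|X|\le\|X\|$.

We will take $Q'=Q^{1/2}(I+X)Q^{1/2}$. Then $\operatorname{tr}((Q'-Q)T)=\langle U_T,X\rangle$, where $(U_T)_{ij}=2\sqrt{\lambda_i\lambda_j}\,T_{ij}/(w_i+w_j)$. Moreover,

$$|U_T|^2=\sum_{i,j\le t}\frac{4\lambda_i\lambda_j|T_{ij}|^2}{\lambda_i+\lambda_j+2/t}\le2\min\bigl\{\operatorname{tr}(QT^2),\ t\operatorname{tr}(QTQT)\bigr\}.\tag{3}$$

The first bound uses $4\lambda_i\lambda_j\le(\lambda_i+\lambda_j)^2$. The second keeps only $2/t$ in the denominator.

Choose a $D$-dimensional subspace $L\subset\mathcal H_t$ orthogonal to $U_I,U_{A_1},\dots,U_{A_k}$. The set

$$S=\{X\in L:\ \|X\|\le1,\ \ d(\operatorname{rank}(I+X))\le d(t)-D/8\}$$

is compact. By (3), it suffices to find a finitely supported law on $S$ with mean zero and with $\mathbf Ee^{\langle U,X\rangle}\le e^{C|U|^2/D}$ for all $U$.

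*A law on each hyperplane.* Let $L'$ be any hyperplane of $L$ through the origin. Its dimension is $D'=D-1\ge D/2$. Apply Lemma 1 in $L'$ to $K=\{X\in L':\|X\|\le1\}$.

Let $a$ and $b$ be the multiplicities of $-1$ and $+1$ as eigenvalues of $X$. A small perturbation supported on the span of the other $t-a-b$ eigenvectors keeps $\|X\|\le1$. Such perturbations form a subspace of codimension $d(t)-d(t-a-b)$ in $\mathcal H_t$. Intersecting it with $L'$ and using the convexity of $d$, we get

$$D'-\phi_K(X)\le d(t)-d(t-a-b)\le[d(t)-d(t-a)]+[d(t)-d(t-b)].\tag{4}$$

By Markov's inequality, the left side is at least $D'/2$ with probability at least $3/4$. In that case one of the two brackets is at least $D/8$. Replacing $X$ with $-X$ exchanges the brackets, and $\operatorname{rank}(I+X)=t-a$. Hence $\Pr(X\in S)\ge3/8$.

If $\mathbf Ee^{sY}\le e^{vs^2/2}$ for all $s$, then averaging over a Gaussian $s$ gives $\mathbf Ee^{Y^2/(4v)}\le\sqrt2$. For $Y=\langle U,X\rangle$ with $|U|=1$, Lemma 1 allows $v=128/D$. Since $\frac83\sqrt2<4$, the law of $X$ conditioned on $S$ satisfies

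$$\mathbf E\exp\bigl(D\langle U,X\rangle^2/512\bigr)\le4\quad\text{whenever }|U|=1.\tag{5}$$

*Removing the bias.* The laws on $S$ that satisfy (5) form a weakly compact convex set. Their means form a compact convex subset of $L$. We have just shown that this subset meets every hyperplane of $L$ through the origin. It therefore cannot be strictly separated from the origin, so it contains the origin.

Take a law with mean zero that satisfies (5). By Carathéodory's theorem, some finitely supported law on $S$ has the same mean and the same expectations in (5) for all $U$ in a given finite net of the unit sphere. For a fine enough net, this law satisfies (5) for all unit $U$ with $5$ in place of $4$. For centered variables, that bound implies $\mathbf Ee^{\langle U,X\rangle}\le e^{C|U|^2/D}$ [19, Proposition 2.5.2]. ∎

### C. Proof of Theorem 1: Upper Bounds

If $M=1$, write $P$ as a mixture of extreme exact states. Part (a) follows from $\operatorname{tr}(QT)^2\le\operatorname{tr}(QT^2)$. Parts (b) and (c) are trivial for $c\le1/3$, where for (b) we use $|\Delta_T|\le2\|T\|$.

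Now let $M\ge2$ and run URR. The process is a finite tree, and its output $Q_{\rm out}$ is exact and unbiased. Every round has $D\ge M$, and $D$ shrinks by a factor of at least $7/8$ from one round to the next. So along every path,

$$\sum\frac1D\le\frac8M,\qquad\sum\frac tD\le\frac{Cr}M.\tag{6}$$

For the second bound, use $t\le\sqrt{2d(t)}\le\sqrt{2D}+\sqrt2\,(r+1)$ and $\sqrt M\le r+1$.

*Parts (a) and (b).* Let $\alpha(Q)$ be the largest value of $\sum\kappa/D$ over paths from the node $Q$ to a leaf. By (6), $\alpha(Q)\le\alpha_0:=8\kappa/M$. Fix $T$ with $\|T\|\le1/(5\alpha_0)$. We claim that at every node $Q$,

$$\mathbf E\bigl[e^{\operatorname{tr}(Q_{\rm out}T)}\mid Q\bigr]\le e^{\operatorname{tr}(Q(T+2\alpha T^2))}\quad\text{for all }\alpha\in[\alpha(Q),\alpha_0].$$

This is clear at a leaf. At any other node, put $\alpha'=\alpha-\kappa/D$ and $T'=T+2\alpha'T^2$. Then $\alpha'\ge\alpha(Q')$ for every child $Q'$, and $T'^2\preceq(7/5)^2T^2\preceq2T^2$. By induction and (1), the left side is at most

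$$\mathbf E\bigl[e^{\operatorname{tr}(Q'T')}\mid Q\bigr]\le\exp\Bigl(\operatorname{tr}(QT')+\frac{2\kappa}D\operatorname{tr}(QT^2)\Bigr),$$

which equals the right side. This proves the claim.

For a general $T$, apply the claim at the root to $s(T-\operatorname{tr}(PT)I)$. This gives

$$\mathbf Ee^{s\Delta_T}\le\exp\bigl(2\alpha_0s^2\operatorname{Var}_P(T)\bigr)\quad\text{for }|s|\le\frac1{10\alpha_0\|T\|}.$$

Comparing second-order terms at $s=0$ gives (a), and the Chernoff bound gives (b).

*Part (c).* If $\operatorname{tr}(PT)=0$, then $\operatorname{tr}(Q_{\rm out}T)$ is nonnegative with mean zero, so it vanishes. Otherwise scale $T$ so that $\operatorname{tr}(PT)=1$. Stop the martingale $\operatorname{tr}(QT)$ when it first leaves $[1-\varepsilon,1+\varepsilon]$. Before that time, $T\succeq0$ gives

$$\operatorname{tr}(QTQT)\le\operatorname{tr}(QT)^2\le4.$$

By (1), each increment $\xi$ has conditional moment generating function $\mathbf Ee^{s\xi}\le e^{4\kappa s^2t/D}$. By (6), the final value $Y$ of the stopped martingale satisfies $\mathbf Ee^{s(Y-1)}\le e^{Cs^2r/M}$. The event $|\Delta_T|>\varepsilon$ implies $|Y-1|>\varepsilon$, so the Chernoff bound gives (c). ∎

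### D. Proof of Theorem 1: Lower Bound

Put $j=\lceil M/(r+2)\rceil$, $n=r+j$ and $P=I/n$. Since $M\le r(r+2)$, we have $j\le r$ and $n\le2r$. Let $D=d(n)-1-k$. Then

$$M\le D\le M+2n(j-1)\le5M\le10jn.$$

We use the following fact [19, Theorem 7.7.1]. Let $\Omega$ be a bounded set in a Euclidean space of dimension $N_0\ge D$, with Gaussian width $w(\Omega)=\mathbf E\sup_{x\in\Omega}\langle G,x\rangle$. Then there is a $D$-dimensional subspace $L$ on which the orthogonal projection of $\Omega$ has diameter at most

$$C\bigl(w(\Omega)+\sqrt D\operatorname{diam}\Omega\bigr)/\sqrt{N_0}.$$

Apply this to the traceless matrices in $\mathcal H_n$ with the Frobenius norm, so that $N_0\ge n^2/2$. Let $\Omega$ consist of the matrices $\pm(\Pi-jI/n)$, where $\Pi$ ranges over the orthogonal projections of rank $j$. Then $\operatorname{diam}\Omega\le2\sqrt j$ and $w(\Omega)\le j\,\mathbf E\|G\|\le Cj\sqrt n$. Using $D\le10jn$, we obtain

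$$|\operatorname{tr}(X\Pi)|\le\frac{Cj}{\sqrt n}\,\|X\|_F\quad\text{for all }X\in L\text{ and all }\Pi.\tag{7}$$

Let $A_1,\dots,A_k$ span the orthogonal complement of $L$ among the traceless matrices. An exact state then has the form $Q=(I+X)/n$ with $X\in L$. If its rank is at most $r$, take $\Pi$ inside its kernel. Then $\operatorname{tr}(X\Pi)=-j$, so (7) gives $\|X\|_F^2\ge cn$.

For an orthonormal basis $T_1,\dots,T_D$ of $L$, it follows that

$$\sum_i\mathbf E[\Delta_{T_i}^2]=\mathbf E\|X\|_F^2/n^2\ge c/n.$$

Each $T_i$ has $\operatorname{Var}_P(T_i)=1/n$, and $D\le5M$. So one of the $T_i$ has the required property. ∎

### E. Proof of Lemma 3

Let $\mu$ be the expectation of the decreasingly ordered spectrum of $Q$. Write $S_j$ for the sum of the first $j$ entries of a vector.

The sum of the $j$ largest eigenvalues is a convex function of a matrix. Hence $S_j(\mu)\ge S_j(p)=S_j(q)$ for $j\le h$. For $j\ge r$, some set of $j$ eigenvalues of $Q$ contains all the nonzero ones. Hence $S_j(\mu)\ge\mathbf E\operatorname{tr}Q=1=S_j(q)$, with equality at $j=n$. For $h\le j\le r$, the sequence $S_j(\mu)$ is concave and $S_j(q)$ is affine, so the inequality holds there as well.

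Thus $\mu$ majorizes $q$. Jensen's inequality and Schur convexity give $\mathbf E[F(\lambda(Q))]\ge F(\mu)\ge F(q)$. ∎

### F. Proof of Theorem 2

Write $P=P_H\oplus\ell Y$, where $P_H$ carries the heavy eigenvalues. Then

$$0\preceq Y\preceq I,\qquad\operatorname{tr}Y=r-h.\tag{8}$$

We keep $P_H$ fixed and update $Y$. Let $f$ be the number of eigenvalues of $Y$ in $(0,1)$.

While $f>s$, consider the spectral subspaces of $Y$ for $(0,\frac12]$ and for $(\frac12,1)$. One of them has dimension $t\ge f/2>s/2$. On that subspace let $Z=Y$ in the first case and $Z=I-Y$ in the second. Then $Z\preceq I/2$ and $\operatorname{tr}Z\le\min(t,r)$.

Since $t\ge2$ and $k<t^2/4$, we have $D=d(t)-k-1>t^2/4\ge1$. Apply Lemma 2 to $Z/\operatorname{tr}Z$, rescale the result to get $Z'$, and update this block of $Y$ by substituting $Z'$ for $Z$. The update is unbiased and exact. It preserves (8), because $0\preceq Z'\preceq2Z\preceq I$.

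By (2), each round lowers $f$ by at least $t/64\ge f/128$. At the end $f\le s$, so $\operatorname{rank}Y\le r-h+s$, and $Q=P_H\oplus\ell Y$ has rank at most $r+s$. By (8), the spectrum of $Q$ is majorized by $q$. The statement about divergences then follows from Schur convexity and Lemma 3.

By (1), one round contributes at most

$$\frac{\kappa\,\ell^2(\operatorname{tr}Z)^2\|T\|^2}{D}\le4\kappa\,\ell^2\|T\|^2\min\{1,\,4r^2/f^2\}$$

to the logarithm of the conditional moment generating function. The values of $f$ decrease geometrically and exceed $s$. So along every path these terms sum to at most $C\ell^2\|T\|^2\log(2r/s)$. ∎

### G. Proof of Theorem 3

Add the pseudoinverse $P^+$ to the list of constraints. Subtracting a multiple of $P^+$ from $T$ now leaves $\Delta_T$ unchanged. Choose the multiple that makes $\operatorname{tr}(PT)=0$. This replaces $P^{1/2}TP^{1/2}$ with its traceless part on the range of $P$, so it does not increase $\operatorname{tr}(PTPT)$. We may therefore assume $\operatorname{tr}(PT)=0$.

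*The rounds.* Suppose the current state is $Q=VV^*$, where $V$ has $t=\operatorname{rank}Q>r$ columns. Let $U$ be a Haar-distributed orthogonal or unitary $t\times t$ matrix. By Carathéodory's theorem we may replace its law with a finitely supported one that has the same moments up to degree four.

Split the columns of $VU$ into blocks $V_i$ of fixed widths $b_i\in[r+1,2r+1]$. Apply Lemma 2 independently to each $V_iV_i^*$, after normalizing its trace. With $k+1$ constraints, $r\ge2$ and $k\le r^2/4$, we have

$$D_i=d(b_i)-k-2\ge b_i^2/4>2.$$

The new state is $Q'=VU(I+X)U^*V^*$, where $X$ is block diagonal. Given $U$, its blocks $X_i$ are independent and centered, and they have norm at most one. By (2), $\operatorname{rank}Q'\le63t/64$. Repeat until the rank is at most $r$.

*The variance.* Put $B=U^*V^*TVU$, with blocks $B_{ij}$. Define

$$x=\operatorname{tr}(QTQT)=\|B\|_F^2,\qquad y=\operatorname{tr}(QT)^2=(\operatorname{tr}B)^2,\qquad z=\sum_i\|B_{ii}\|_F^2,$$

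and let $x',y'$ be the values of $x,y$ at $Q'$. Condition on $Q$ and $U$. The second bound in (1) shows that $\operatorname{tr}(B_{ii}X_i)$ has variance at most $8\kappa\|B_{ii}\|_F^2/r$. Terms that are linear in a block $X_i$ have mean zero. Hence

$$\mathbf E[y']\le y+\frac{8\kappa z}r,\qquad\mathbf E[x']=x+\sum_i\mathbf E\operatorname{tr}(X_iB_{ii}X_iB_{ii})\le x+z.$$

Now average over $U$. Conjugation acts irreducibly on the traceless matrices in $\mathcal H_t$, so the traceless part of $B$ has isotropic second moment on that space. Therefore

$$\mathbf E_U[z]\le\frac{\sum_id(b_i)-1}{d(t)-1}\,x+\frac yt\le\frac{3r}t\,(x+ry).$$

Combining these bounds gives

$$\mathbf E[x'+ry'\mid Q]\le(1+Cr/t)(x+ry).$$

Along every path, $\sum r/t\le64$. So the expected final value of $x+ry$ is at most a universal constant times its initial value $\operatorname{tr}(PTPT)$. The final value of $y$ is $\Delta_T^2$, and $x\ge0$. ∎

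### H. Proof of Theorem 4

*Upper bound.* The Barvinok–Pataki theorem gives an exact unbiased reduction of rank at most $\sqrt{2(N+1)}$. It remains to prove the other term of the minimum.

Fix any Hermitian matrix $A$. Let the current state $Q$ have rank $t>r$, and use the notation of Appendix B. Choose $L$ orthogonal to $U_I$ and $U_A$, with dimension $D=d(t)-2\ge t^2/4$. Put

$$\theta=16\sqrt{\frac{\log(2+16N/D)}{D}},\qquad K=\{X\in L:\ \|X\|\le1,\ |\langle U_{T_l},X\rangle|\le\theta\text{ for all }l\}.$$

Draw $X$ by Lemma 1, and let $m(X)$ count the indices $l$ with $|\langle U_{T_l},X\rangle|=\theta$. By (3), $|U_{T_l}|^2\le2$. Hence

$$\mathbf E[m(X)]\le2Ne^{-\theta^2D/256}\le D/8.$$

So some $X\in K$ has $\phi_K(X)+m(X)\le D/4$.

Each tight inequality removes at most one direction of perturbation. Thus (4) holds with $D-\phi_K(X)-m(X)$ on the left. After replacing $X$ with $-X$ if necessary, we have $d(t)-d(t-a)\ge3D/8$. As in (2), the state $Q^{1/2}(I+X)Q^{1/2}$ has rank at most $63t/64$. It preserves $\operatorname{tr}(QA)$ and changes each $\operatorname{tr}(QT_l)$ by at most $\theta$.

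Start from $P$ and repeat until the rank is at most $r$. Summing a geometric series bounds the total error by

$$\frac Cr\sqrt{\log(2+64N/r^2)}.$$

This is at most $\varepsilon$ for $r=\lceil C'\varepsilon^{-1}\sqrt{\log(2+\varepsilon^2N)}\rceil$ with $C'$ large enough.

The states of rank at most $r$ that meet all the tolerances form a compact set. For every $A$, we have found a member $Q$ with $\operatorname{tr}(QA)=\operatorname{tr}(PA)$. So $P$ cannot be strictly separated from this set, and it is a mixture of its members.

*Lower bound.* Let $n=2r$, $P=I/n$ and $0<\delta\le1$. Let $G$ be standard Gaussian in $\mathcal H_n$ for the Frobenius norm. Fix a universal $C_1$ with $\Pr(\|G\|\le C_1\sqrt n)\ge2/3$. Define $T=G/((C_1+1)\sqrt n)$ if this matrix has norm at most one, and $T=0$ otherwise.

Let $Q$ be any state of rank at most $r$. The matrix $Z=Q-P$ is traceless and has at least $r$ eigenvalues equal to $-1/n$. Its nuclear norm is therefore at least one. So $H=\delta\sqrt n\operatorname{sign}(Z)$ satisfies

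$$\|H\|\le\sqrt n,\qquad\|H\|_F^2\le\delta^2n^2,\qquad\operatorname{tr}(HZ)\ge\delta\sqrt n.$$

By symmetry, the set $E=\{G:\|G\|\le C_1\sqrt n,\ \operatorname{tr}(GZ)\ge0\}$ has probability at least $1/3$. Apply Cauchy–Schwarz to the density of the shifted Gaussian to get

$$\Pr(G\in E+H)\ge\Pr(G\in E)^2\,e^{-\|H\|_F^2}\ge\tfrac19e^{-\delta^2n^2}=:\gamma.$$

Consequently the half-space $\{T:\operatorname{tr}(TZ)\ge\delta/(C_1+1)\}$ has probability at least $\gamma$ under the law of $T$.

We now use the $\varepsilon$-net theorem [20]. For any probability measure on $\mathbb R^{N_0}$, some set of at most $C(N_0/\gamma)\log(2/\gamma)$ points in its support meets every closed half-space of measure at least $\gamma$. Here $N_0=d(n)\le4r^2$. So there is a list of at most $Cr^2e^{8\delta^2r^2}$ matrices of norm at most one such that every state of rank at most $r$ errs by at least $\delta/(C_1+1)$ on one of them.

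Take $\varepsilon_0=1/(2(C_1+1))$ and $\delta=\varepsilon/\varepsilon_0$. We conclude that

$$R(N,\varepsilon)>r\quad\text{whenever}\quad N\ge Cr^2e^{C\varepsilon^2r^2}.$$

For a small enough $c$, this condition holds for every integer $r$ with

$$1\le r\le c\min\bigl\{\sqrt N,\ \varepsilon^{-1}\sqrt{\log(2+\varepsilon^2N)}\bigr\}.$$

To check this, use the first term of the minimum when $\varepsilon^2N\le1$ and the second otherwise. Since also $R(N,\varepsilon)\ge1$, the lower bound follows. ∎
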